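\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cP}{c(\mathcal{P})}
\newcommand{\Nb}{\bar N}

\title{Tight and Nearly Tight Deterministic Competitive Ratios
for a Turret with Finite Range and Service Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online problem, due to Bajaj et al., in which a turret with finite range and non-zero service time defends a conical perimeter against at most $N$ intruders. They proved a lower bound of $N-1$ on the competitive ratio in a regime of fast intruders, gave constant ratios for intruder speeds of order $1/N$, and left the gap open. We determine the optimal deterministic ratio for every speed, service time and $N$, up to a factor that depends only on the fraction of an intruder's path lying within range, provided that this fraction is positive. For every cone other than the full disc, we also give an explicit formula that covers all ranges and is accurate up to an absolute constant times the square of a logarithm of the time scales. For instance, take such a cone at the critical speed, and suppose that $N$ services fit into an intruder's travel time. The ratio is then of order $N$ if a fixed fraction of the path is within range. It is $N^{1/3}$, up to the logarithmic factor, if the range ends at the perimeter.
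\end{abstract}

\section{Introduction}
This paper studies the online perimeter defense problem of Bajaj, Bopardikar, Von Moll, Torng and Casbeer \cite{turret}. At most $N$ intruders enter a planar cone at unknown times and angles and head for a perimeter. A turret at the apex captures an intruder by pointing at it for a service time $\Delta$, at the end of which the intruder must be within range. An online algorithm is judged by its competitive ratio \cite{sleator}, the worst-case factor by which it falls short of a turret that knows the whole input.

Competitive analysis has been applied to a mobile defender on a line \cite{line}, in a cone \cite{cone} and on a tree \cite{tree}, and to a turret assisted by a vehicle \cite{team}. For a single turret with service time, the best bounds we know of are those of \cite{turret}. Let $T$ be the travel time of an intruder and $D$ the duration of the longest turn, and suppose that the cone is not the full disc. Theorem~IV.1 of \cite{turret} rules out ratios below $N-1$ when $T<D+2\Delta$ and an intruder stays within range for at least $(N-2)\Delta$. The $1$- and $2$-competitive algorithms of \cite{turret} require $T\ge 3D/2+\lceil N/2\rceil\Delta$. Closing the gap between these regimes is posed there as an open problem.

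The problem is also related to online routing with deadlines. Irani, Lu and Regan \cite{irani} treat time windows of equal length and bound the competitive ratio in terms of the diameter of the space. Guti\'errez et al.\ \cite{moles} show that no deterministic algorithm has a bounded ratio on the line in general. Azar and Vardi \cite{azar} include service times. They obtain a constant ratio when all windows exceed $2+\varepsilon$ times the diameter, and the rate of convergence to $1$ for long windows. In these models a request can be served as soon as it appears. A turret with a short range instead sees an intruder long before it can act on it. We show that this changes the ratio by polynomial factors.

Our contributions, all for deterministic algorithms, are as follows. Let $\sigma=\max\{\Delta,T-D-\Delta\}$, and assume that the turret can reach and capture a lone intruder from its central heading, since otherwise no ratio is finite. First, if a fixed positive fraction of an intruder's path is within range, then the optimal ratio has order
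\[
\min\Big\{N,\ \log\Big(2+\frac{T}{\sigma}\Big)+\frac{\min\{N\Delta,T\}}{\sigma}\Big\}
\]
in a cone other than the full disc, and order $\min\{N,T/\sigma\}$ in the full disc. This closes the gap of \cite{turret} up to a factor depending only on that fraction. Second, in a cone other than the full disc, we determine the joint dependence on all seven parameters, including the range, up to a factor $O(\log^2(2+T/\sigma))$. We do not optimize constants, we do not improve the ratios $1$ and $2$ where \cite{turret} attains them, and we make no claim about running time.

Some ingredients are borrowed. Releasing a burst behind a committed turret is the argument of \cite{cone,turret}. Handling requests in batches, and abandoning a plan only for one of twice the value, are ideas from \cite{irani}. Rounding windows to a grid of slots is the trimming technique of \cite{fred}. What we add are inputs in which a long decoy holds the turret at one edge of the cone, and an algorithm that ranks plans by their value and by how long they keep the turret near an edge.

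Section~\ref{sec:problem} gives the model and states the results. Section~\ref{sec:limits} proves the fundamental limits and Section~\ref{sec:alg} analyzes the algorithms. Section~\ref{sec:conc} lists open questions.

\section{Problem Formulation}\label{sec:problem}
\subsection{Model}
The environment is a cone of unit radius and half-angle $\theta\le\pi$, with a perimeter of radius $\rho<1$. Intruders are released on the unit arc and move radially inwards at speed $v$. The turret has range $r\in[\rho,1]$, turns at angular speed at most $\omega$, and has heading $0$ at time $0$. It may \emph{lock on} a released intruder at its current heading, and must then keep that heading for time $\Delta>0$. The intruder is captured if its radius at the end of this service lies in $[\rho,r]$. Each service captures one intruder. A lock that captures nothing is the same as waiting, so we disregard such locks. Put
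\[
T=\frac{1-\rho}{v},\qquad W=\frac{r-\rho}{v},\qquad R=\frac{\theta}{\omega},\qquad L=T-\Delta,\qquad w=\min\{W,L\}.
\]
We assume $T\ge\Delta$, as otherwise an online turret captures nothing. Note that $W-\Delta\le w\le W$.

After dividing angles by $\omega$, the heading $p(t)$ moves at speed at most one in $[-R,R]$. For $\theta<\pi$ this is a segment of diameter $D=2R$. For $\theta=\pi$ the turret rotates freely, so it is a circle of circumference $2R$, on which the largest distance is $D=R$. We write $d$ for the distance. An intruder released at time $t_j\ge0$ and position $x_j$ can be locked on at time $s$ exactly when the turret is free, $p(s)=x_j$, and $s$ lies in the \emph{window}
\[
[\,t_j+L-w,\ t_j+L\,].
\]
In \cite{turret}, the offline turret may start a service before the intruder is released, which replaces $w$ by $W$ in its window. Our lower bounds do not use this ability and our upper bounds allow it. The results therefore hold under either convention.

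\subsection{Problem statement}
A problem instance is $\mathcal P=(\theta,\rho,v,\omega,r,N,\Delta)$ with $N\ge2$. An input consists of at most $N$ releases. An online algorithm is deterministic, knows $\mathcal P$, and learns of each intruder at its release.

\begin{definition}[Competitive Ratio]
The competitive ratio of an online algorithm $\A$ is the supremum of $m_{\OO}/m_{\A}$ over inputs with $m_{\OO}\ge1$. Here $m_{\A}$ and $m_{\OO}$ are the numbers of captures made by $\A$ and by an optimal offline algorithm $\OO$. The infimum of this ratio over all $\A$ is $\cP\in[1,\infty]$.
\end{definition}

\textbf{Problem Statement:} \textit{Determine the order of $\cP$ as a function of $\mathcal P$.}

\subsection{Main results}
We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Define
\begin{gather*}
S=T-D-2\Delta,\qquad \sigma=\Delta+\max\{S,0\},\qquad
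\lambda=\frac WT=\frac{r-\rho}{1-\rho},\\
\Nb=\min\Big\{N,\frac T\Delta\Big\},\qquad M=\frac\sigma\Delta,\qquad
E=1+\frac{W+\max\{-S,0\}}{\Delta},\qquad X=\frac{T}{W+\sigma},\\
\Lambda=\log_2\Big(2+\frac T\sigma\Big),\qquad
\kappa=\log_2\Big(2+\frac W\sigma\Big),\qquad G=\sqrt{\kappa X}.
\end{gather*}
Informally, if many intruders arrive at one edge while the turret is busy at the other, then it can capture about $M$ of them, whereas an offline turret captures about $E$. For $\theta<\pi$, the hypotheses of \cite[Theorem~IV.1]{turret} are $S<0$ and
\begin{equation}\label{eq:H}
(N-2)\Delta\le W.
\end{equation}
If $T<\Delta+R$, then $\cP=\infty$ (Proposition~\ref{prop:inf}). The next two theorems treat the remaining instances.

\begin{theorem}\label{thm:cone}
Let $\theta<\pi$ and $T\ge\Delta+R$.
\begin{enumerate}
\item[(i)] We have
\[
\min\{N,\ \Lambda+\lambda\Nb/M\}\ \lesssim\ \cP\ \lesssim\ \min\{N,\ \Lambda+\Nb/M+G\}.
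\]
In particular, if $r>\rho$, then $\cP$ equals $\min\{N,\Lambda+\Nb/M\}$ up to a factor depending only on $\lambda$.
\item[(ii)] If \eqref{eq:H} holds and $N\ge G^3$, then $\cP\asymp\min\{N,\Lambda+\Nb/M+G\}$.
\item[(iii)] For every $r\in[\rho,1]$ we have $F\lesssim\cP\lesssim\Lambda^2F$, where
\[
F=1+\frac{\min\{\Nb,E\}}{M}+\min\Big\{\sqrt{\Nb/M},\ E\Big\}+\min\Big\{\sqrt X,\ \Nb^{1/3}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:disc}
Let $\theta=\pi$ and $T\ge\Delta+R$. Then
\[
\min\{N,\ T/\sigma,\ 1+W/\Delta\}\ \lesssim\ \cP\ \lesssim\ \min\{N,\ T/\sigma\}.
\]
The two sides agree up to an absolute constant under \eqref{eq:H}, and up to a factor $1/\lambda$ whenever $r>\rho$.
\end{theorem}

We will use the following consequences of the definitions:
\[
\sigma=\max\{\Delta,L-D\}\le T\le D+2\sigma,\qquad
\kappa\le\min\{\Lambda,\,1+W/\sigma\},\qquad
\Nb/M\le T/\sigma,\qquad G^2\le T/\sigma.
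\]
If $r>\rho$, then also $G^2\le\Lambda/\lambda$ and $W/\Delta\ge\lambda T/\sigma$. Under \eqref{eq:H} we have $E\ge1+W/\Delta\ge N/2$. These facts give the last sentences of Theorem~\ref{thm:cone}(i) and Theorem~\ref{thm:disc} from the displayed bounds.

\section{Fundamental Limits}\label{sec:limits}
Fix an online algorithm $\A$. Since it is deterministic, a release at time $t$ may depend on $p(t)$ and on all locks made before $t$.

\begin{proposition}\label{prop:inf}
If $L<R$, then $\cP=\infty$.
\end{proposition}
\begin{proof}
At time $R$, release one intruder at distance at least $R$ from $p(R)$. Then $\A$ cannot reach it within its window, while $\OO$ can be there at time $R$.
\end{proof}

\emph{From now on we assume $L\ge R$}, that is, $T\ge\Delta+R$. Let $\nu=1+\lfloor w/\Delta\rfloor$. Since $\nu\ge\max\{1,\lfloor W/\Delta\rfloor\}$, we have $\nu\le 1+W/\Delta\le3\nu$, and \eqref{eq:H} implies $\nu\ge N-2$.

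\begin{lemma}\label{lem:off}
An offline turret can capture all intruders in a family of either of the following kinds.
\begin{enumerate}
\item[(a)] Groups of $u\le\nu$ intruders, released at one position at times at least $u\Delta$ apart, where either $u=1$ or no release precedes time $R$.
\item[(b)] At most $\nu$ intruders with $R\le t_1\le t_2\le\cdots$ and $d(x_i,x_{i+1})\le t_{i+1}-t_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first position can be reached by time $R$. In (a), serve a group released at time $t$ with locks at $t+L-(u-1)\Delta,\dots,t+L$. In (b), lock on intruder $i$ at time $t_i+L-w+(i-1)\Delta$. This lies in its window and leaves time $t_{i+1}-t_i$ for the next turn.
\end{proof}

\subsection{The effect of the service time}
The first bound extends the burst argument of \cite{turret} to both signs of $S$.

\begin{proposition}\label{prop:burst}
We have
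\begin{equation}\label{eq:burst}
\cP\ge\frac{\min\{N-1,\nu\}}{\max\{1,\lfloor (T-D)/\Delta\rfloor\}},
\end{equation}
and $\cP\gtrsim\min\{N,E\}/M$.
\end{proposition}
\begin{proof}
Release one intruder at time $R$ at position $R$. If $\A$ never locks on it, the ratio is infinite. Otherwise let $s$ be the lock time, let $x$ be the point at distance $D$ from this intruder, and let $\eta>0$ be small. After time $s$, the turret cannot be at $x$ before $s+\Delta+D$.

Release $\min\{N-1,\nu\}$ intruders at $x$ at time $s+\eta$. Their services must end by $s+\eta+T$. So, for small $\eta$, $\A$ captures at most $\max\{0,\lfloor(T-D)/\Delta\rfloor-1\}$ of them. Lemma~\ref{lem:off} now gives \eqref{eq:burst}, whose denominator is at most $M+1\le2M$.

If $S<0$, then $M=1$, and we may instead release $\min\{N-1,\lceil -S/\Delta\rceil\}$ single intruders at $x$ at times $s+\eta,s+\eta+\Delta,\dots$. For small $\eta$ all their windows close before $s-S+L=s+\Delta+D$. Thus $\A$ captures none of them, and $\cP\ge\min\{N-1,\lceil -S/\Delta\rceil\}$. Since $E\le3\nu+\max\{-S,0\}/\Delta$, the second claim follows.
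\end{proof}

\begin{remark}
Under the offline convention of \cite{turret}, $\nu$ may be replaced by $1+\lfloor W/\Delta\rfloor$ in \eqref{eq:burst}. For $\theta<\pi$ this recovers the bound $N-1$ of \cite[Theorem~IV.1]{turret}. That theorem is phrased as an equality, but its proof gives a lower bound, and we read it as such. For a freely rotating turret, Theorem~\ref{thm:disc} shows that its condition $T<2\Delta+2\pi/\omega$ is not sufficient, because the longest turn takes only $\pi/\omega$.
\end{remark}

\subsection{The effect of the edges}
An uncaptured intruder $j$ is \emph{live} at time $t\ge t_j$ if $t+d(p(t),x_j)\le t_j+L$. The left side is nondecreasing in $t$, so an intruder that is not live can never be locked on afterwards.

Let $\theta<\pi$. To \emph{feed} an end of the segment with groups of size $b$ from time $t_0$ means the following: at each grid time $t_0+i\Delta$, $i\ge0$, release $b$ intruders at that end if none there is live. At any time, the live intruders at that end belong to the latest group.

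\begin{lemma}\label{lem:halve}
Suppose that an end is fed during $[t_0,s]$, that the turret makes no lock there in this period, and that it is at the opposite end at time $s$. If $t_0\le s'\le s$ and $n$ groups are released in $(s',s]$, then
\[
2^{n+1}\ge1+\frac{s-s'}{3\sigma}.
\]
\end{lemma}
\begin{proof}
Let $u_0$ be the last release time that is at most $s'$, let $u_1<\dots<u_n$ be the release times in $(s',s]$, and let $u_{n+1}$ be the first grid time after $s$. Put $y_i=s-u_i\ge-\Delta$. For $0\le i\le n$, consider the grid time $t=u_{i+1}-\Delta\in[u_i,s]$.

If $t=u_i$, then $y_i=y_{i+1}+\Delta\le2y_{i+1}+2\Delta$. Otherwise the group released at $u_i$ is live at time $t$. The turret is then at distance at least $D-(s-t)$ from it, so $t+D-(s-t)\le u_i+L$. This rearranges to $y_i\le2y_{i+1}+2\Delta+L-D$.

In both cases $y_i+3\sigma\le2(y_{i+1}+3\sigma)$. The claim follows from $y_{n+1}<0$ and $y_0\ge s-s'$.
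\end{proof}

\begin{proposition}\label{prop:log}
If $\theta<\pi$, then $\cP\gtrsim\min\{N,\Lambda\}$.
\end{proposition}
\begin{proof}
Feed both ends with single intruders from time $0$. Stop after $N$ releases or at the first lock of $\A$. At most two intruders are live at that moment, so $m_{\A}\le2$. By Lemma~\ref{lem:off}(a), an offline turret can capture all intruders at whichever end it chooses.

If $N$ intruders were released, then $m_{\OO}\ge N/2$. Otherwise the lock occurs at one end at a time $s\ge R$. Lemma~\ref{lem:halve} with $s'=0$ shows that the other end received at least $\log_2(1+R/(3\sigma))$ intruders. This is at least $\Lambda-3$, since $T\le2R+2\sigma$. Together with $\cP\ge1$, this proves the claim.
\end{proof}

\subsection{The effect of the range}
When the range is short, the adversary can show the turret many intruders at once and make it collect them slowly. Each collection takes the turret to an edge, and the adversary answers at the other edge.

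Let $\theta<\pi$. Take integers $n\ge1$ and $1\le u\le\nu$, and a spacing $g\ge W+\Delta$ with $ng\le D$. The \emph{decoy} consists of $n$ groups of $u$ intruders, released at position $-R$ at times $R,R+g,\dots,R+(n-1)g$. Since $g\ge\nu\Delta$, an offline turret can capture the whole decoy.

Nothing else is released until $\A$ locks on a decoy intruder, so we may assume that it does. Let $s_1<\dots<s_j$ be its first lock times on the $j$ groups from which it captures. Then $s_{i+1}-s_i\ge g-W$. All decoy windows lie in an interval of length less than $D$. Hence, after time $s_1$, the turret cannot reach position $R$ until they have all closed. The \emph{response} consists of releases at position $R$ after time $s_1$.

\begin{lemma}\label{lem:decoy}
Suppose that the decoy and the response together use at most $N$ intruders, that $\A$ captures at most $b$ response intruders, and that an offline turret can capture $(j-1)y$ of them. Then
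\[
\frac{m_{\OO}}{m_{\A}}\ge\frac12\min\Big\{\frac{nu}{u+b},\ \frac yu\Big\}.
\]
\end{lemma}
\begin{proof}
We have $m_{\OO}\ge\max\{nu,(j-1)y\}$ and $m_{\A}\le ju+b\le2\max\{u+b,(j-1)u\}$.
\end{proof}

\begin{proposition}\label{prop:range}
Let $\theta<\pi$. Then
\begin{enumerate}
\item[(a)] $\cP\gtrsim\min\{\sqrt X,\Nb^{1/3}\}$;
\item[(b)] $\cP\gtrsim\min\{\sqrt{\Nb/M},E\}$;
\item[(c)] $\cP\gtrsim\min\{G,N^{1/3}\}$ if \eqref{eq:H} holds.
\end{enumerate}
\end{proposition}
\begin{proof}
If $T<4\sigma$, then $X$, $\Nb/M$ and $G$ are bounded and there is nothing to prove. So assume $T\ge4\sigma$, which gives $D\ge T/2$.

\textbf{Part (a).} Let $f=\lfloor\frac12\min\{\sqrt X,\Nb^{1/3}\}\rfloor$; we may assume $f\ge1$. Take $u=1$, $n=f^2$ and $g=W+\sigma+(f+1)\Delta$. Then
\[
ng\le f^2(W+\sigma)+2f^3\Delta\le T/2\le D.
\]
After each $s_i$, release single intruders at times $s_i+\Delta,\dots,s_i+f\Delta$. At most $f^2+f^3\le N$ intruders are used. The response releases are at least $\Delta$ apart, so Lemma~\ref{lem:off}(a) allows $y=f$.

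Every intruder released in response to $s_1,\dots,s_{j-1}$ appears before $s_j-\sigma$. Its window closes before $s_j-\sigma+L\le s_j+D$, so $\A$ does not capture it. Thus $b=f$ is allowed, and Lemma~\ref{lem:decoy} gives a ratio of at least $f/4$.

\textbf{Part (b).} If $S<0$, so that $M=1$, or if $E\ge\sqrt{\Nb M}$, then the claim follows from Proposition~\ref{prop:burst} and $\cP\ge1$. Assume neither holds. Then $E=1+W/\Delta$. Let $f=\lfloor\frac1{10}\min\{\sqrt{\Nb/M},E\}\rfloor$; we may assume $f\ge1$. We have
\[
f\le E/10,\qquad f^2M\le\Nb/100,\qquad fE\le\Nb/10.
\]
Take $g=2W+\Delta\le2E\Delta\le T/5$. Then $n_0=\lfloor D/g\rfloor\ge D/(2g)\ge\Nb/(8E)$. Set
\[
u=\lceil fM/n_0\rceil,\qquad n=\lceil fM/u\rceil\le n_0,\qquad y=fu.
\]
From $u\le1+8fME/\Nb$ we get $u\le2M$ and $u\le y\le E/10+8E/100\le\nu$.

At each time $s_i+\Delta$, release $y$ intruders. At most $nu(1+f)\le6f^2M\le N$ intruders are used. The bursts are at least $W+\Delta\ge y\Delta$ apart, so an offline turret can capture them all. The services of $\A$ at position $R$ all lie in $[s_j+\Delta+D,\ s_j+\Delta+T]$, so it captures at most $(T-D)/\Delta\le2M$ response intruders. Lemma~\ref{lem:decoy} gives a ratio of at least $f/8$.

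\textbf{Part (c).} Let $k=\lceil\kappa\rceil$ and $g=W+3\sigma2^{k+1}\le24(W+\sigma)$. Put
\[
Y=\min\{Dk/g,\ (N/3)^{2/3}\},\qquad n=\lfloor Y/k\rfloor.
\]
Since $Dk/g\ge G^2/48$, it suffices to show $\cP\gtrsim\sqrt Y$. If $n<\max\{2,k\}$, then $Y<2k^2$. Hence $\sqrt Y\lesssim\min\{N,\Lambda\}$, and Proposition~\ref{prop:log} applies.

Otherwise $nk\ge Y/2$. Take $u=1$ and $b=\lceil\sqrt{n/k}\,\rceil\le2\sqrt{n/k}$. From time $s_1+\Delta$, feed position $R$ with groups of size $b$, until the last decoy window closes or $nk$ groups have been released. At most $n+nkb\le3(nk)^{3/2}\le N$ intruders are used. At most one group is live when the feeding stops, so $\A$ captures at most $b$ response intruders.

Each interval $(s_i+\Delta,s_{i+1}]$ has length at least $g-W-\Delta\ge3\sigma(2^{k+1}-1)$. Unless the limit of $nk$ groups is reached, Lemma~\ref{lem:halve} gives at least $k$ releases in each such interval. In either case at least $(j-1)k$ groups are released. The response has at most $N-2\le\nu$ intruders, so Lemma~\ref{lem:off}(b) allows $y=kb$. Lemma~\ref{lem:decoy} gives a ratio of at least $\min\{n/(4b),kb/2\}\ge\sqrt{nk}/8$.
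\end{proof}

Propositions~\ref{prop:burst}, \ref{prop:log} and \ref{prop:range} prove all lower bounds in Theorem~\ref{thm:cone}. For (i) we use $E\ge\lambda T/\Delta$, and for (ii) we use $E\ge N/2$.

\subsection{The full disc}
\begin{proposition}
If $\theta=\pi$, then $\cP\gtrsim\min\{N,T/\sigma,1+W/\Delta\}$.
\end{proposition}
\begin{proof}
Here $T\le R+2\sigma$, so we may assume $R\ge4\sigma$, and then $T\le3R/2$. Lift $p$ to a $1$-Lipschitz real function $P$. At each time $t=R+i\Delta$, $i\ge0$, and for each sign $\pm$, release an intruder of that sign at $P(t)\pm(R-2\sigma)$ modulo $2R$ if no intruder of that sign is live. Stop after $N$ releases or at the first lock. As before, $m_{\A}\le2$.

Suppose that the lock comes first, at time $s$. Every intruder appears at distance $R-2\sigma$ from the turret, so $s-R\ge R/2$. The functions $\Phi_\pm(t)=t\mp P(t)$ are nondecreasing and $2$-Lipschitz. Let an intruder of sign $\pm$, released at time $u$, be live at time $t$. Some lift $x$ of its position satisfies $t+|P(t)-x|\le u+L$, and hence $|P(u)-x|\le L\le R+\sigma$. The only such lift is $x=P(u)\pm(R-2\sigma)$. Therefore
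\[
\Phi_\pm(t)-\Phi_\pm(u)\le L-R+2\sigma\le3\sigma.
\]
So $\Phi_\pm$ grows by at most $3\sigma+2\Delta\le5\sigma$ from one release of that sign to the next, and from the last one to $s$. The sum $\Phi_++\Phi_-$ grows by at least $R$ on $[R,s]$. Hence at least $R/(5\sigma)$ intruders were released.

In either case, one sign has at least $\min\{N/2,R/(10\sigma)\}$ intruders. Their positions follow a $1$-Lipschitz path, so Lemma~\ref{lem:off}(b) gives $m_{\OO}\ge\min\{N/2,R/(10\sigma),\nu\}$.
\end{proof}

\section{Online Algorithms}\label{sec:alg}
Fix an input and an optimal offline schedule. Its locks on intruders released in an interval of length $\ell$ lie in an interval of length $\ell+W$. The number of these locks is therefore at most
\begin{equation}\label{eq:cap}
\min\{N,\ 1+(\ell+W)/\Delta\}.
\end{equation}

\subsection{Capture and Return (CaR)}
Algorithm CaR waits at heading $0$. When an intruder is released while it is waiting, it turns to that intruder, locks on at the end of its window, and returns to $0$. It ignores all other intruders released in the meantime.

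\begin{proposition}\label{prop:car}
Algorithm CaR is $\min\{N,4\Nb\}$-competitive.
\end{proposition}
\begin{proof}
Since $L\ge R$, each round trip captures one intruder and lasts at most $T+R\le2T$. Every release falls in some round trip. Apply \eqref{eq:cap} with $\ell=2T$.
\end{proof}

\subsection{Rank and Replace (RaR)}
A turret near an edge has little time to react to a release at the other edge. Algorithm RaR therefore reviews its plan more often there, and it limits the number of reviews that a plan can cause.

\subsubsection{Exposure and epochs}
The \emph{margin} of a heading $x$ is $\mu_0(x)=L-\max_y d(x,y)$. The algorithm uses a parameter $z$ with
\begin{equation}\label{eq:z}
\max\{20\Delta,\ |L-D|\}\le z\le\mu_0(0)=L-R.
\end{equation}
We will run it only when such a $z$ exists. Note that $z\ge\sigma$. Put $Z=W+z$ and $\mu(x)=\max\{\mu_0(x),z\}$. The function $\mu$ is $1$-Lipschitz and at most $L$. The \emph{exposure} of a motion is $\int dt/\mu(p(t))$.

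A \emph{transfer} takes the turret from $x$ to $y$ in a prescribed time between $d(x,y)$ and $T$. On the segment, the turret moves towards $0$ at unit speed, waits at $0$ if it gets there, and leaves for $y$ at the last possible moment. On the circle, it turns directly to $y$ and waits.

\begin{lemma}\label{lem:transfer}
Let $\theta<\pi$. Then $\mu(x)\ge(z+R-|x|)/3$. Every monotone motion at unit speed, and every transfer, has exposure $\lesssim\Lambda$.
\end{lemma}
\begin{proof}
Put $h=R-|x|$. Then $\mu_0(x)=L-D+h\ge h-z$, so $\mu(x)\ge\max\{h-z,z\}\ge(h+z)/3$. A monotone motion at unit speed thus has exposure at most $6\ln(1+R/z)\lesssim\Lambda$. A transfer consists of at most two such motions and a wait at $0$. The wait has exposure at most $6$, since $T\le D+z+\Delta\le2(R+z)$.
\end{proof}

Time is divided into consecutive half-open \emph{epochs}. An epoch ends at the first moment at which its exposure is at least $\ln(21/20)$ and no service is in progress. Every epoch lasts at least $z\ln(21/20)$, so epochs do not accumulate.

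\begin{lemma}\label{lem:epoch}
An epoch that ends at heading $p$ has length at most $\mu(p)/10$.
\end{lemma}
\begin{proof}
Let the epoch start at $t_0$ and reach exposure $\ln(21/20)$ at $t'$. It ends at most $\Delta\le\mu(p)/20$ later, and the turret does not move in between. Since $\mu(p(t))\le\mu(p)+t'-t$ for $t\le t'$, we have $\ln(21/20)\ge\ln(1+(t'-t_0)/\mu(p))$. Hence $t'-t_0\le\mu(p)/20$.
\end{proof}

An epoch ending at heading $p$ is \emph{blind} if $\mu_0(p)<z$. Otherwise it is \emph{short} if $\mu(p)\le2W$, and \emph{long} if $\mu(p)>2W$. Its \emph{weight} is the number of intruders that are released during it and captured by $\OO$. The weights are used only in the analysis.

\subsubsection{Plans}
A \emph{plan} for an epoch is a feasible schedule that starts when the epoch ends, lasts at most $2T$, and captures only intruders released in that epoch. It consists of a transfer, a \emph{body} containing all its services, and a direct return to $0$ at unit speed.

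For an integer $q\ge1$ and $\tau\ge Z$, a plan has \emph{type} $(q,\tau)$ if it captures at least $q$ intruders, its body lasts at most $3\tau$, and its exposure is at most
\[
Q(q,\tau)=
\begin{cases}
C_0\min\{q\Lambda,\ \Lambda+\kappa\tau/Z\},&\theta<\pi,\\
2T/z,&\theta=\pi.
\end{cases}
\]
Here $C_0\ge1$ is an absolute constant, large enough for the next lemma. On the circle every plan meets the exposure bound.

\begin{lemma}\label{lem:plan}
Consider an epoch of length $\ell$ and weight $V$ that is not blind.
\begin{enumerate}
\item[(i)] If the epoch is long, it has a plan that captures $V$ intruders.
\item[(ii)] If $1\le q\le z/(20\Delta)$, $\tau\ge Z$ and $V>3(q-1)(2+\ell/\tau)$, it has a plan of type $(q,\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the epoch end at time $t$ and heading $p$, and write $\mu=\mu(p)=\mu_0(p)$. Every point is within distance $L-\mu$ of $p$, and $\ell\le\mu/10$. Call the $V$ intruders \emph{targets}. The locks of $\OO$ on them lie in
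\[
I=[\,t-\ell+L-W,\ t+L\,].
\]
For (ii), we construct a body that captures at least $q$ targets, lasts at most $3\tau$, ends by time $t+T$, and can be reached in time from $p$. On the segment, its exposure will be $\lesssim\Lambda+\kappa\tau/Z$.

\textbf{Case 1 (short epoch):} Here $\ell\le W/5$ and $\Delta\le q\Delta\le\mu/20\le W/10$. The window of every target contains $J=[t+L-w,\ t-\ell+L]$, which has length at least $W-\Delta-\ell\ge0.7W$.

Since $\OO$ visits all targets during $I$, their distances from $p$ lie in an interval of length $W+\ell\le1.2W$. Split this interval in half, and split the targets also by the direction of a shortest turn from $p$. As $V>4(q-1)$, one of the four classes contains $q$ targets. Sweep over these at unit speed, from the nearest to the farthest, stopping to serve each. This takes at most $0.6W+q\Delta\le0.7W$. Time the sweep to finish at $t-\ell+L$, so that it lies in $J$.

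The start of the sweep can be reached in time, because the farthest target is within $L-\mu$ of $p$ and $\ell+q\Delta\le\mu$. On the segment, the exposure is $\lesssim\Lambda$ by Lemma~\ref{lem:transfer} and $q\Delta\le z$.

\textbf{Case 2 (long epoch):} Here $W<\mu/2\le L$, so $w=W$ and every lock time of $\OO$ is also legal for the online turret. Since $\ell+W<\mu$, every point can be reached before $I$ begins. Copying $\OO$ on $I$, and finishing the last service, proves (i).

For (ii), cut $I$ into at most $2+\ell/\tau$ intervals of length at most $\tau$. One of them, $I'$, contains the locks of $\OO$ on more than $3(q-1)$ targets. We keep only these targets.

\textbf{Case 2.1 ($\theta=\pi$ or $W\le z$):} Copy $\OO$ on $I'$ and finish the last service. This takes at most $\tau+\Delta\le2\tau$. On the segment, the exposure is at most $2\tau/z\le4\tau/Z$.

\textbf{Case 2.2 ($\theta<\pi$ and $W>z$):} Now $Z<2W$, and $R>W$ because $2W<\mu\le z+R$. Put $g=W/8$. Divide the segment into the core $[-R+g,R-g]$ and two edge strips of width $g$. One of the three parts contains $q$ targets.

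If it is the core, follow the projection of the motion of $\OO$ onto the core during $I'$, and finish the last service. The projection is $1$-Lipschitz and fixes the core, so these targets are captured. On the core the function $\mu(\cdot)$ is at least $g/3$, so the exposure is $\lesssim\tau/Z$.

Otherwise, by symmetry, let $q$ targets lie in $[R-g,R]$. Divide the time axis into slots of length $W/2$. Each window contains a whole slot; assign each of the $q$ targets to such a slot. These slots lie in $I$ and within distance $W$ of $I'$. The body runs from the first to the last of them, so it lasts at most $\tau+2W\le3\tau$ and has at most $6\tau/W$ slots. In each slot the turret moves from $R-g$ to $R$ and back at unit speed, serving the assigned targets, and then waits at $R-g$. This fits, because $2g+q\Delta\le W/4+W/20$. The exposure of a slot is at most
\[
6\ln(1+g/z)+\frac{W/2}{g/3}+\frac{q\Delta}{z}\lesssim\kappa,
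\]
so that of the body is $\lesssim\kappa\tau/Z$.

In every case, adding the transfer and the return gives a plan of duration at most $T+R\le2T$. On the segment its exposure is $\lesssim\Lambda+\kappa\tau/Z$. Alternatively, keep exactly $q$ of its services, at the same times, and reach each of them by a transfer. By Lemma~\ref{lem:transfer}, this second plan has exposure $\lesssim q\Lambda$, and its body is no longer. The plan with the smaller exposure has type $(q,\tau)$ if $C_0$ is large enough.
\end{proof}

\subsubsection{The algorithm}
Besides $z$, Algorithm RaR takes a threshold $n^*\in[1,\infty]$ and a \emph{ladder} of types $(q_1,\tau_1),\dots,(q_m,\tau_m)$. We require that $q_1=1$, that $q_m$ is the largest power of two not exceeding $z/(20\Delta)$, and that all $\tau_i\ge Z$. Each step of the ladder either doubles $q$ or halves $\tau$, and leaves the other entry unchanged. Let $a$ be the number of halving steps.

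A plan that captures at least $n^*$ intruders has \emph{rank} $m+1$ and \emph{value} $n^*$. The rank of any other plan is the largest $i$ for which it has type $(q_i,\tau_i)$, and its value is then $q_i<n^*$. If there is no such $i$, its rank is $0$. A plan keeps its rank while it runs. When no plan is running, the turret waits at $0$ and the current rank is $0$.

\begin{algorithm}[h]
\DontPrintSemicolon
\For{each epoch}{
Follow the running plan, if any, until the epoch ends\;
Find a plan of highest rank for this epoch, breaking ties by a fixed rule\;
\If{its rank exceeds the current rank}{Drop the running plan and adopt the new one\;}
}
\caption{Rank and Replace}
\end{algorithm}

Assign each epoch to the plan that is running just after the decision at its end, if there is one. The \emph{charge} of a plan is the total weight of the epochs assigned to it.

\begin{lemma}\label{lem:chain}
If the charge of every adopted plan is at most $K$ times its value, then $m_{\OO}\le(3+a)K\,m_{\mathrm{RaR}}$.
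\end{lemma}
\begin{proof}
If no plan is running at the end of an epoch, then the turret is at $0$, and by \eqref{eq:z} the epoch is not blind. If its weight is positive, Lemma~\ref{lem:plan} with $q=1$ gives a plan of positive rank. Hence every epoch of positive weight is assigned, and the charges sum to $m_{\OO}$.

The adopted plans form chains, in which each plan replaces the previous one and the last is completed. Ranks increase strictly along a chain. So the values in a chain sum to at most $3+a$ times the last value, and the last plan captures at least its value.
\end{proof}

\begin{lemma}\label{lem:charge}
Every adopted plan has charge $\lesssim\Nb$. Suppose that its rank is $i\le m$, and write $(q,\tau)=(q_i,\tau_i)$ and $Q=Q(q,\tau)$. Then its blind epochs have total weight $\lesssim QZ/\Delta$. Its other epochs have total weight
\begin{enumerate}
\item[(a)] $\lesssim q(Q+T/\tau)$, if $i<m$;
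\item[(b)] $\lesssim qQ+\Lambda n^*$, if $i<m$ and $\theta<\pi$;
\item[(c)] $\lesssim Q\,(n^*+\min\{\Nb,E\})$, for every $i\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The assigned epochs are consecutive. The first is the one for which the plan was made, and the others lie within its execution. By Lemma~\ref{lem:epoch} their total length is at most $T/10+2T$, so \eqref{eq:cap} gives a charge $\lesssim\Nb$.

Now let $i\le m$. Each epoch has exposure at least $\ln(21/20)$, so there are $\lesssim Q$ assigned epochs. None of them has a plan of rank above $i$. A blind epoch has length at most $z/10$, and hence weight at most $Z/\Delta$ by \eqref{eq:cap}. A short epoch has length at most $W/5$, and hence weight $\lesssim\min\{\Nb,E\}$. A long epoch has weight below $n^*$, by Lemma~\ref{lem:plan}(i). This proves the claim on blind epochs and (c).

If $i<m$, no assigned epoch has a plan of type $(q_{i+1},\tau_{i+1})$. By Lemma~\ref{lem:plan}(ii), an assigned epoch of length $\ell$ that is not blind has weight at most
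\begin{equation}\label{eq:weight}
12q(1+\ell/\tau).
\end{equation}
Summing gives (a).

For (b), apply \eqref{eq:weight} to the short epochs, which have $\ell\le\tau$, and to the long epochs contained in the body, which have total length at most $3\tau$. Together they contribute $\lesssim qQ$. Any other long epoch is the first assigned epoch, or contains an endpoint of the body, or lies within the transfer or the return. By Lemma~\ref{lem:transfer} there are $\lesssim\Lambda$ of these, and each has weight below $n^*$.
\end{proof}

We now choose the ladder in two ways. The first uses doubling only.

\begin{theorem}\label{thm:up1}
If $\theta<\pi$, then $\cP\lesssim\min\{N,\Lambda+\Nb/M+G\}$. If $\theta=\pi$, then $\cP\lesssim\min\{N,T/\sigma\}$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:car} gives $\cP\le N$. If $M<20$, it also gives $\cP\le80\Nb/M\le80T/\sigma$. So let $M\ge20$, and take $z=\sigma=L-D$. Then \eqref{eq:z} holds and no epoch is blind. Let $n^*=\infty$, and use the ladder with $a=0$ and $\tau_i=\tau=\max\{Z,T/G\}$.

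Since $q_m\ge M/40$, a plan of rank $m$ has charge $\lesssim\Nb\lesssim q_m\Nb/M$. A plan of rank $i<m$ has charge $\lesssim q_i(Q+T/\tau)$ by Lemma~\ref{lem:charge}(a). On the segment, $T/\tau\le G$ and $Q\lesssim\Lambda+\kappa+\kappa X/G\lesssim\Lambda+G$. On the circle, $Q+T/\tau\le3T/\sigma$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

The second ladder pauses the doubling at an intermediate value. At that value the turret replaces its plan by one that is equally valuable but more concentrated in time.

\begin{theorem}\label{thm:up2}
If $\theta<\pi$, then $\cP\lesssim\Lambda^2F$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:car}, we may assume $\Nb>80F$. We first choose $z$ so that \eqref{eq:z} holds and
\begin{equation}\label{eq:goal}
q_m\ge\frac{\Nb}{80F^2},\qquad \min\{\Nb,E\}\le40Fq_m,\qquad
\text{and either no epoch is blind or } Z\le40F\Delta.
\end{equation}

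\textbf{Case 1 ($M\ge20$ and $\Nb\le2F^2M$):} Take $z=\sigma=L-D$. No epoch is blind. The rest of \eqref{eq:goal} follows from $q_m\ge M/40$ and $\min\{\Nb,E\}\le FM$.

\textbf{Case 2 (otherwise):} We claim that $E\le20F$, $M\le20F$ and $\Nb\le40F^3$. Since $X\ge\Nb/(E+M)$, the last term of $F$ gives
\[
\Nb\le\max\{F^3,\ F^2(E+M)\}.
\]
If $M<20$, then $\min\{\Nb,E\}\le20F<\Nb$, so $E\le20F$ and the claim follows. If $\Nb>2F^2M$, then $F<\sqrt{\Nb/M}$, so the third term of $F$ gives $E\le F$. Hence $\Nb\le F^3+\Nb/2$. This yields $\Nb\le2F^3$ and $M<\Nb/(2F^2)\le F$, which proves the claim.

Take $z=20F\Delta$. Then $z\ge20\Delta$ and $|L-D|=|S+\Delta|\le\max\{M,E\}\Delta\le z$. If $L-R<z$, then $L=2(L-R)+(D-L)<3z$, so $\Nb\le T/\Delta<80F$, contrary to our assumption. Thus \eqref{eq:z} holds. Finally, $q_m\ge F/2$ and $Z\le(E+20F)\Delta$, which gives \eqref{eq:goal}.

In both cases, set $n^*=\Nb/F$. Let $b\ge1$ be the smallest power of two with $b\ge\Nb/(80F^2)$; then $b\le q_m$. Let $a\ge0$ be the smallest integer with $2^aZ\ge T/F$; then $a\lesssim\Lambda$, because $Z\ge\sigma$. Use the ladder
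\[
(1,2^aZ),\ (2,2^aZ),\ \dots,\ (b,2^aZ),\ (b,2^{a-1}Z),\ \dots,\ (b,Z),\ (2b,Z),\ \dots,\ (q_m,Z),
\]
in which any of the three stages may have no steps.

Since $\kappa\le\Lambda$ and $T/Z\le X$, every type $(q,\tau)$ on the ladder satisfies
\[
Q(q,\tau)\lesssim\Lambda\min\{q,\tau/Z\}\le\Lambda\min\{b,2^a\}
\lesssim\Lambda\big(1+\min\{\Nb/F^2,\ X/F\}\big)\lesssim\Lambda F.
\]
The last step uses $F\ge\min\{\sqrt X,\Nb^{1/3}\}$.

Consider an adopted plan of rank $i\le m$, with $(q,\tau)=(q_i,\tau_i)$. By \eqref{eq:goal} and $Q\le C_0q\Lambda$, its blind epochs have weight $\lesssim q\Lambda F$. Lemma~\ref{lem:charge} gives the same bound for its other epochs, as follows.
\begin{itemize}
\item If $q<b$, then $i<m$ and $T/\tau\le F$, so (a) applies.
\item If $q\ge b$ and $i<m$, then $n^*\le80Fq$, so (b) applies.
\item If $i=m$, then $\tau=Z$ and $Q\lesssim\Lambda$. Also $n^*+\min\{\Nb,E\}\lesssim Fq$ by \eqref{eq:goal}, so (c) applies.
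\end{itemize}
A plan of rank $m+1$ has charge $\lesssim\Nb=Fn^*$. Lemma~\ref{lem:chain} therefore applies with $K\lesssim\Lambda F$, and the ratio is $\lesssim\Lambda^2F$.
\end{proof}

Theorems~\ref{thm:up1} and \ref{thm:up2}, together with Section~\ref{sec:limits}, prove Theorems~\ref{thm:cone} and \ref{thm:disc}.

\subsection{Observations on the Parameter Space}
Let $v^*=(1-\rho)/(D+2\Delta)$ be the \emph{critical speed}, at which $S=0$. If $v=(1-\varepsilon)v^*$ with $0<\varepsilon<1$, then $S=\varepsilon T$, and Theorem~\ref{thm:up1} gives $\cP\lesssim1/\varepsilon$ for all $\theta$, $r$ and $N$. So a ratio independent of $N$ is available at every speed below $v^*$. By comparison, the speeds allowed by the algorithms of \cite{turret} tend to $0$ as $N$ grows.

Table~\ref{tab} lists some special cases of Theorem~\ref{thm:cone}. Its last two rows show that the optimal ratio can be polynomially smaller when the range ends at the perimeter. The reason is that a short range also limits what the offline turret gains from a burst.

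\begin{table}[h]
\centering
\caption{Order of $\cP$ for $\theta<\pi$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
Range & Speed & Condition & Order of $\cP$ & Accurate up to\\
\hline
$r>\rho$ & $v^*$ & none & $\Nb$ & a function of $\lambda$\\
$r>\rho$ & $(1-\varepsilon)v^*$ & $T/N\le\Delta\le\varepsilon T$ & $1/\varepsilon$ & a function of $\lambda$\\
$r>\rho$ & $(1-\varepsilon)v^*$ & $N\Delta\le\varepsilon T$ & $\min\{N,\log(2/\varepsilon)\}$ & a function of $\lambda$\\
$r=\rho$ & $v^*$ & none & $\Nb^{1/3}$ & $O(\Lambda^2)$\\
$r=\rho$ & $(1-\varepsilon)v^*$ & $\Nb\ge\varepsilon^{-3/2}$ & $\varepsilon^{-1/2}$ & $O(\Lambda^2)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Directions}\label{sec:conc}
For a turret whose range extends beyond the perimeter, we determined the optimal deterministic competitive ratio at every speed, up to a factor depending only on $(r-\rho)/(1-\rho)$. For $\theta<\pi$, we also determined it for all values of the remaining parameters up to a factor $O(\Lambda^2)$.

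It remains open to remove this logarithmic factor, and to settle the full disc when $\lambda$ is small and \eqref{eq:H} fails. Sharp constants, an efficient implementation of Algorithm RaR, and teams of turrets are further directions.

\end{document}
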